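# The exact price of choosing the bars of a B-plot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ducharme & Ledwina test fit by summing the squares of selected bars of a B-plot, the selection being made among nested sets. We determine how far this freedom can be extended. Under a simple continuous null hypothesis, as the sample size $n$ and the number of bars $D$ tend to infinity, the smallest exact $p$-value over all subsets of bars is $\min(D,n)^{-\kappa+o_P(1)}$, where

$$\kappa=2\sum_{m\ge1}\frac{\mathrm E\,e^{-\chi_{2m}}}{\mathrm E\cosh\chi_{2m}}\approx0.443$$

and $\chi_{2m}$ is the square root of a $\chi^2_{2m}$ variable. Free selection therefore requires a polynomial correction for multiplicity, and $\kappa$ is its exact exponent. Likewise, the most significant of all weighted Cramér–von Mises tests has $p$-value $n^{-\kappa+o_P(1)}$. The result for subsets extends to testing Gaussianity with maximum likelihood estimators when $D\le n/(\log n)^{16}$. The main tool is an identity expressing the best Chernoff exponent over all weights as an area.

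## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations from a continuous cumulative distribution function (CDF) $F$, and let $F_0$ be a model for $F$. The B-plot of Ducharme & Ledwina (2022) displays the standardized differences between $F_0$ and the empirical CDF at $D$ quantiles of the model. A user who sees several tall bars will want to test the model with those bars. The question is how much significance this choice can produce when the model is true.

There are two usual ways of combining bars. The first takes their maximum, and here the effect of selection is well understood. Miller & Siegmund (1982) studied maximally selected $\chi^2$ statistics, and Berk & Jones (1979) introduced tests based on the smallest pointwise $p$-value. Under the null hypothesis this smallest $p$-value is of order $1/(\log n\log\log n)$; see Moscovich, Nadler & Spiegelman (2016) and, for the related notion of local levels, Gontscharuk, Landwehr & Finner (2016).

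The second way sums squares, as in Anderson & Darling (1952). Ducharme & Ledwina follow it and select among nested dyadic sets of bars, calibrating the whole procedure by simulation. They describe the choice of a useful subset as a difficult problem, and they also propose letting the B-plot guide the choice of a test. We know of no counterpart of the Berk–Jones theory for this setting. There are $2^D$ subsets, the bars are strongly dependent, and each subset has its own null distribution. Single bars show that the multiplicity factor is at least logarithmic, while Bonferroni's inequality only bounds it by $2^D$.

In the present work, we show that the factor is $\min(D,n)^{\kappa+o(1)}$ under a simple null hypothesis. We construct a selection rule that attains this order and prove that no choice of subsets or of nonnegative weights exceeds it. We also show that nested sets cost only a bounded factor.

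Section 2 treats the simple null hypothesis and Section 3 the Gaussian model with estimated parameters. Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2. The case of a simple null hypothesis

### 2.1. Bars, weights and attained levels

Consider $\mathbb H_0:F=F_0$ with $F_0$ continuous. We index the bars by $t=\log\{p/(1-p)\}$, $p\in(0,1)$, and write

$$Z_n(t)=n^{1/2}\,\frac{p-\hat F_n(F_0^{-1}(p))}{\{p(1-p)\}^{1/2}},$$

where $\hat F_n$ is the empirical CDF. Let $\mathbb G_d$ be the set of $t$ corresponding to $p=j/(d+1)$, $j=1,\ldots,d$. The grids with $d=d(s)=2^{s+1}-1$ are nested. The B-plot uses $D=d(S(n))$, and we assume throughout that $S(n)\to\infty$. Put $L=\log D$, so that $\mathbb G_D\subset[-L,L]$.

A *weight* is a nonnegative Borel measure $w$ on $\mathbb R$ that is finite on bounded sets. Its $\chi^2$-type statistic and exact $p$-value are

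$$\mathcal P_w=\int Z_n^2\,dw,\qquad \pi_n(w)=\mathrm{pr}'(\mathcal P'_w\ge\mathcal P_w).$$

Here a prime refers to an independent null sample of size $n$, with $w$ and the observed data held fixed. A subset $\mathcal J\subset\mathbb G_D$ is identified with its counting measure. The sets $\mathbb G_{d(s)}$ give the statistics of Ducharme & Ledwina, and general weights give all weighted Cramér–von Mises statistics. Define

$$\Pi_n^{\rm sub}=\min_{\mathcal J\subset\mathbb G_D}\pi_n(\mathcal J),\qquad \Pi_n^{\rm wt}=\inf_{w\text{ on }\mathbb G_D}\pi_n(w),\qquad \Pi_n^{\rm all}=\inf_w\pi_n(w).$$

### 2.2. The price of free selection

**Proposition 1.** *Let $N=\min(D,n)$. Under $\mathbb H_0$, each of*

$$\frac{\log(1/\Pi_n^{\rm sub})}{\log N},\qquad\frac{\log(1/\Pi_n^{\rm wt})}{\log N},\qquad\frac{\log(1/\Pi_n^{\rm all})}{\log n}$$

*converges in probability to*

$$\kappa=2\sum_{m\ge1}\frac{\mathrm E\,e^{-\chi_{2m}}}{\mathrm E\cosh\chi_{2m}}.\tag{2.1}$$

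The numerators and denominators in (2.1) both satisfy $x_{m+1}=2x_m-\{1-1/(2m)\}x_{m-1}$ with $x_0=1$. Their first values are $0.344320\ldots$ and $2.410686\ldots$, and numerical summation gives $\kappa\approx0.443$.

Proposition 1 gives a sharp threshold for the nominal level $\alpha_n$. Fix $\varepsilon>0$.

* If $\alpha_n\ge N^{-\kappa+\varepsilon}$, every test that rejects whenever some subset of bars is significant at level $\alpha_n$ has type I error tending to one.
* If $\alpha_n\le N^{-\kappa-\varepsilon}$, the bars and their weights may be chosen from the data in any way, and the type I error tends to zero.

### 2.3. The most significant weights and an area formula

The null limit of $Z_n$ is the stationary Ornstein–Uhlenbeck process $Z$ with covariance $e^{-|t-t'|/2}$. For a finite set $E=\{t_j\}$ and squared heights $\zeta:E\to[0,\infty)$, the best Chernoff exponent over all weights is

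$$\mathcal I_E(\zeta)=\sup_{\theta\ge0}\Big\{\tfrac12\sum_j\theta_j\zeta(t_j)-\log\mathrm E\exp\Big(\tfrac12\sum_j\theta_jZ^2(t_j)\Big)\Big\}.\tag{2.2}$$

For infinite $E$, take the supremum over its finite subsets.

Consider the curves

$$\gamma(t)=xe^{-t}+ye^{t}+(1+4xy)^{1/2},\qquad x,y\ge0.\tag{2.3}$$

Those with $x,y>0$ can be written uniquely as

$$\gamma_{c,\tau}(t)=c+(c^2-1)^{1/2}\cosh(t-\tau),\qquad c>1,\ \tau\in\mathbb R.$$

**Proposition 2.** *For every $E$ and $\zeta$,*

$$\mathcal I_E(\zeta)=\tfrac14\,\mathrm{Area}\big\{(c,\tau):\ \gamma_{c,\tau}(t)<\zeta(t)\text{ for some }t\in E\big\}.\tag{2.4}$$

*For finite $E$, let $v$ be the lower envelope of the curves (2.3) that satisfy $\gamma\ge\zeta$ on $E$. The supremum in (2.2) is attained at*

$$\theta_j=\frac{v'(t_j-)-v'(t_j+)}{2v(t_j)}\in[0,1).\tag{2.5}$$

Thus only bars touched by the envelope receive weight. For one bar with $\zeta>1$, both sides of (2.4) equal $(\zeta-1-\log\zeta)/2$.

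Formula (2.4) is in the spirit of Crofton's formula, which measures a curve by the lines meeting it (Santaló, 1976). The envelope plays the part that the concave majorant plays for linear statistics. Groeneboom & Pyke (1983) showed that a quadratic functional of that majorant grows like $\log n$.

### 2.4. A selection rule attaining the bound

Call the grid *moderate* if

$$D\le n/(\log n)^{16}.\tag{2.6}$$

For a moderate grid and large $D$, define $\hat{\mathcal J}$ as follows.

1. Let $E$ consist of the grid points nearest to the multiples of $1/L$ in $[-L+L^{1/2},\,L-L^{1/2}]$.
2. Compute the weights (2.5) for $\zeta=Z_n^2$ on $E$.
3. With $m=\lceil L^4\rceil$, include in $\hat{\mathcal J}$ the $\lfloor m\theta_j\rfloor$ consecutive bars starting at each $t_j\in E$.

For a finer grid, apply the rule to its finest moderate dyadic subgrid. Appendix A.5 shows that $\pi_n(\hat{\mathcal J})=N^{-\kappa+o_P(1)}$ under $\mathbb H_0$. Adjacent bars are nearly equal, so the number taken acts as a weight. This is why subsets and weights have the same exponent.

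### 2.5. Restricted selection

A *block* is a set of consecutive grid points.

**Proposition 3.** *Assume $\mathbb H_0$.*

*(a) We have $\max_{s\le S(n)}1/\pi_n(\mathbb G_{d(s)})=O_P(1)$.*

*(b) Assume (2.6) and $1\le k=o(\log D/\log\log D)$. There is an absolute constant $C$ such that, with probability tending to one, $\pi_n(\mathcal J)\ge(\log D)^{-Ck}$ for every union $\mathcal J$ of at most $k$ blocks.*

## 3. Composite null hypothesis

Now consider $\mathbb H:F(x)=\Phi((x-\beta_1)/\beta_2)$ with $\beta$ unknown, and let $\tilde\beta$ be the maximum likelihood estimator. Write $\varphi=\Phi'$ and put $x=\Phi^{-1}(p)$, $\rho_1(p)=\varphi(x)$ and $\rho_2(p)=2^{-1/2}x\varphi(x)$. The bars of Ducharme & Ledwina become

$$Z_n(t)=n^{1/2}\,\frac{p-\hat F_n(\tilde\beta_1+\tilde\beta_2x)}{\sigma(p)},\qquad\sigma^2(p)=p(1-p)-\rho_1^2(p)-\rho_2^2(p).$$

Their null law does not depend on $\beta$, so exact $p$-values are defined as before.

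**Proposition 4.** *Under $\mathbb H$ and (2.6), both $\Pi_n^{\rm sub}$ and $\Pi_n^{\rm wt}$ equal $D^{-\kappa+o_P(1)}$, with $\kappa$ given by (2.1). The conclusion of Proposition 3(b) also holds.*

Condition (2.6) covers the grids allowed in both consistency results of Ducharme & Ledwina.

## 4. Discussion

Restricting selection to nested sets keeps its price bounded. On moderate grids, a fixed number of freely placed blocks costs at most a power of $\log D$. Unrestricted selection costs $D^{\kappa+o(1)}$, which is far below Bonferroni's bound and cannot be reduced. None of this affects the validity of the calibrated tests of Ducharme & Ledwina.

The lower bound concerns procedures that honour every significant subset on the observed sample. It is not a comparison of power functions. We have not quantified the $o_P(1)$ terms, so a correction for a given $n$ should be obtained by simulation. In the composite case, grids finer than (2.6) are not treated.

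## Appendix. Proofs

Below, $C$ denotes a finite constant whose value may change.

### A.1. Two Gaussian lemmas

Let $B$ be a Brownian bridge, and put $\xi(g)=\int g\,dB$ for centred $g\in L_2(0,1)$. The limiting bars are $Z(t)=\xi(g_t)$ for unit vectors $g_t$.

In the simple case, $g_t=g_t^0=(p-1_{[0,p]})/\{p(1-p)\}^{1/2}$. In the composite case,

$$g_t=\frac{g_t^0-r_1e_1-r_2e_2}{(1-r_1^2-r_2^2)^{1/2}},$$

where $e_1=\Phi^{-1}$, $e_2=2^{-1/2}(e_1^2-1)$ and $r_i=\langle g_t^0,e_i\rangle=\rho_i/\{p(1-p)\}^{1/2}$.

Mills' ratio gives $|r_i|\le Ce^{-|t|/3}$. No $g_t^0$ lies in the span of $e_1,e_2$, so $\sup_t(r_1^2+r_2^2)<1$. Hence, in both cases,

$$\|g_t-g_{t'}\|^2\le C|t-t'|,\qquad\|g_t-g^0_t\|\le Ce^{-|t|/3}.\tag{A.1}$$

Fix an integer $r$ such that $\langle g_t,g_{t'}\rangle\ge1/2$ when $|t-t'|\le1/r$. Define $\mathcal I_E$ by (2.2) in both cases.

Put $f(x)=x-\log(1+x)$. Since $f(x)\ge x^2/\{2(1+x)\}$ for $x\ge0$, every nonnegative vector $(x_i)$ satisfies

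$$\Big(\sum x_i^2\Big)^{1/2}\le1+2\sum f(x_i).\tag{A.2}$$

**Lemma 1.** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Let $Y=\sum\lambda_i\eta_i^2$ be a finite sum with $\lambda_i>0$ and independent standard normal $\eta_i$. Put $I(y)=\sup_{s\ge0}(sy-\log\mathrm Ee^{sY})$. Then, for all $y$,*

$$c_\varepsilon e^{-(1+\varepsilon)I(y)}\le\mathrm{pr}(Y\ge y)\le e^{-I(y)}.$$

*Consequently, for a compact interval $E$, a continuous $\zeta\ge0$ and any weight $w$ on $E$,*

$$\mathrm{pr}\Big(\int Z^2dw\ge\int\zeta\,dw\Big)\ge c_\varepsilon e^{-(1+\varepsilon)\mathcal I_E(\zeta)}.\tag{A.3}$$

*Proof.* The upper bound is Chernoff's. For the lower bound we may assume $y\ge\mathrm EY$. Choose $s\ge0$ so that $Y$ has mean $y$ under the law $Q$ tilted by $e^{sY}$, and let $\nu$ be its standard deviation under $Q$.

With $1+x_i=(1-2s\lambda_i)^{-1}$, we have $I(y)=\frac12\sum f(x_i)$ and $s^2\nu^2=\frac12\sum x_i^2$. By (A.2), $s\nu\le1+4I(y)$. Therefore, with $h=\varepsilon/4$,

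$$\mathrm{pr}(Y\ge y)\ge e^{-I(y)-h\{1+4I(y)\}}\,Q\{0<(Y-y)/\nu<h\}.$$

Under $Q$, the variable $(Y-y)/\nu$ has the law of $\sum\mu_i(\eta_i^2-1)$, where $\mu_1\ge\mu_2\ge\cdots\ge0$ and $\sum\mu_i^2=1/2$. Any sequence of such laws has a weakly convergent subsequence along which $\mu_1$ converges.

If $\mu_1\to0$, the limit is standard normal. Otherwise it is the law of $\mu(\eta_1^2-1)+T$, with $\mu>0$ and $T$ centred and independent of $\eta_1$. In that case $\mathrm{pr}(T\le0)>0$, and the first summand has a positive density on $(0,\infty)$. Either limit gives positive mass to $(0,h)$. By the portmanteau theorem, the last $Q$-probability is bounded below uniformly in $Y$ and $y$.

This also proves (A.3) for finitely supported $w$, because then $I(\int\zeta\,dw)\le\mathcal I_E(\zeta)$. For general $w$, take finitely supported weights converging weakly to $w$ and apply the reverse Fatou lemma. ∎

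For a nonnegative operator $\Delta$ of finite rank, put $\mathcal K(\Delta)=\frac12\mathrm{tr}f(\Delta)$. This is the Kullback–Leibler divergence of $N(0,\mathrm{Id}+\Delta)$ from $N(0,\mathrm{Id})$. Also put

$$\|\zeta\|_E=\sum_{k\in\mathbb Z}\ \sup_{E\cap[k,k+1)}|\zeta|,$$

where an empty supremum is zero.

**Lemma 2.** *For finite $E$,*

$$\mathcal I_E(\zeta)=\min\{\mathcal K(\Delta):\ 1+\langle g_t,\Delta g_t\rangle\ge\zeta(t)\text{ for }t\in E\}.\tag{A.4}$$

*For bounded $E$ and bounded $\zeta_1,\zeta_2\ge0$,*

$$\big|\mathcal I_E(\zeta_1)^{1/2}-\mathcal I_E(\zeta_2)^{1/2}\big|\le C\|\zeta_1-\zeta_2\|_E^{1/2}.\tag{A.5}$$

*In particular, $\mathcal I_E(\zeta)\le C\|\zeta\|_E$.*

*Proof.* Formula (A.4) is an instance of log-determinant duality (Vandenberghe, Boyd & Wu, 1998), which we verify directly. Put $A=\sum\theta_jg_{t_j}\otimes g_{t_j}$. The objective in (2.2) is finite exactly when $\|A\|<1$, which forces $\theta_j<1$. It then equals

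$$\tfrac12\sum\theta_j\zeta(t_j)+\tfrac12\log\det(\mathrm{Id}-A).$$

This tends to $-\infty$ as $\|A\|\to1$, so a maximizer exists. With $\Delta=(\mathrm{Id}-A)^{-1}-\mathrm{Id}$, its first-order conditions are

$$1+\langle g_{t_j},\Delta g_{t_j}\rangle\ge\zeta(t_j),\quad\text{with equality if }\theta_j>0.\tag{A.6}$$

Substitution shows that the maximum equals $\mathcal K(\Delta)$. For any other feasible $\Delta$, the entropy inequality $\mathrm E_QY\le\mathrm{KL}(Q\|P)+\log\mathrm E_Pe^Y$ gives $\mathcal I_E(\zeta)\le\mathcal K(\Delta)$.

The functional $\mathcal K$ is convex, and $f(x)/x^2$ is decreasing. Hence, for $0<a<1$,

$$\mathcal K(\Delta_1+\Delta_2)\le a\mathcal K\Big(\frac{\Delta_1}a\Big)+(1-a)\mathcal K\Big(\frac{\Delta_2}{1-a}\Big)\le\frac{\mathcal K(\Delta_1)}a+\frac{\mathcal K(\Delta_2)}{1-a}.$$

Optimizing over $a$ shows that $\mathcal K^{1/2}$ is subadditive.

For finite $E$, let $\Delta_1$ be optimal for $\zeta_1$. Put $a_k=\sup_{E\cap[k,k+1)}|\zeta_1-\zeta_2|$ and

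$$\Delta_2=4\sum_ka_k\sum_{i=0}^{r-1}g_{k+i/r}\otimes g_{k+i/r}.$$

Then $\Delta_1+\Delta_2$ is feasible for $\zeta_2$, and $\mathcal K(\Delta_2)\le\frac12\mathrm{tr}\,\Delta_2=2r\sum a_k$. Symmetry gives (A.5) for finite $E$. Taking suprema over finite subsets gives the general case. ∎

### A.2. Proof of Proposition 2

Here $g_t=g^0_t$. The set in (2.4) is a union of open sets, and so equals a countable subunion. It therefore suffices to treat finite $E$.

Let $\theta$ maximize (2.2), and call $t_j$ a *knot* if $\theta_j>0$. Let $Q$ be the law of the whole process $Z$ tilted by $\exp\{\frac12\sum\theta_jZ^2(t_j)\}$. Define $v(t)=\mathrm E_QZ^2(t)$; we show below that this is the stated envelope. By (A.6), $v\ge\zeta$ on $E$, with equality at the knots. Also $\mathcal I_E(\zeta)=\mathrm{KL}(Q\|P)$, where $P$ is the untilted law.

*Step 1: the shape of $v$.* Let $G(p,q)$ be the covariance of $B$ under $Q$, and put $G_0(p,q)=\min(p,q)-pq$. The Neumann series for $(\mathrm{Id}-A)^{-1}$ shows that $G>0$ on $(0,1)^2$ and that

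$$G(p,q)=G_0(p,q)+\sum_j\frac{\theta_j}{p_j(1-p_j)}\,G_0(p,p_j)\,G(p_j,q).$$

Thus $G(\cdot,q)$ is concave, piecewise affine and zero at both ends. Its slope changes only at the knots and at $q$. If $q$ is not a knot, the slope drops there by exactly one.

The tilt preserves the Markov property, so $G(p,q)=U(p)V(q)$ for $p\le q$. It follows that $U$ and $V$ are positive, concave and affine between knots. Moreover, $U(0)=V(1)=0$, and $U'V-UV'=1$ off the knots.

On one of the intervals determined by the knots, write $U=U_0(1-p)+U_1p$ and $V=V_0(1-p)+V_1p$. By concavity, these affine functions dominate $U$ and $V$ on all of $(0,1)$. Their coefficients are therefore nonnegative, and $U_1V_0-U_0V_1=1$. Their product divided by $p(1-p)$ is

$$U_0V_0e^{-t}+U_1V_1e^t+(U_0V_1+U_1V_0),$$

which has the form (2.3).

Hence $v=\min_i\gamma_i$, where $\gamma_i$ is a curve (2.3) that agrees with $v$ on the $i$th interval. Also $v(t)\to1$ as $t\to\pm\infty$, and $|v'|\le v-1$ off the knots.

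*Step 2: crossings.* Two distinct curves (2.3) meet at most once, counting multiplicity. Indeed, $e^t$ times their difference is a polynomial of degree at most two in $e^t$. Two positive roots would require coefficients of strictly alternating signs. This is impossible because $(1+4xy)^{1/2}$ is nondecreasing in $x$ and $y$.

Let $\gamma=\gamma_{c,\tau}$. Each set $\{\gamma<\gamma_i\}$ is then an interval, so $\{\gamma<v\}$ is an interval. It is bounded because $\gamma(t)\to\infty$ at both ends. If it is nonempty it contains a knot, since otherwise $\gamma$ would meet one $\gamma_i$ twice. Consequently,

$$\gamma<\zeta\text{ somewhere on }E\iff\gamma<v\text{ somewhere on }\mathbb R.$$

This also identifies $v$ with the stated envelope. Curves with $xy=0$ are handled by increasing $x$ and $y$ slightly and passing to the limit.

*Step 3: the area.* For fixed $t$, put $h=\gamma_{c,\tau}(t)$ and $k=\gamma_{c,\tau}'(t)$. The map $(c,\tau)\mapsto(h,k)$ is a bijection onto $\{|k|<h-1\}$, with $c=(h^2-k^2+1)/(2h)$. Differentiation gives $dc\,d\tau=dh\,dk/h$.

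Parametrize a curve that dips below $v$ by the left endpoint $t$ of $\{\gamma<v\}$ and its slope $k$ there. Up to null sets, the admissible pairs are exactly those with $1-v(t)<k<v'(t)$.

Moving the crossing point by $dt$ changes the height of the curve at the original point by $\{v'(t)-k\}dt$, while changing $k$ leaves that height unchanged. Hence $dc\,d\tau=(v'-k)\,dt\,dk/v$, and the area in (2.4) equals

$$\int_{\mathbb R}\int_{1-v}^{v'}\frac{v'-k}{v}\,dk\,dt=\int_{\mathbb R}\frac{(v'+v-1)^2}{2v}\,dt.\tag{A.7}$$

*Step 4: the entropy.* Under $P$, we have $dZ=-\frac12Z\,dt+dW$ for a Brownian motion $W$. Given $Z(t)=z$, the conditional mean of $\exp\{\frac12\sum_{t_j>t}\theta_jZ^2(t_j)\}$ is proportional to $e^{b(t)z^2/2}$. The deterministic function $b$ drops by $\theta_j$ at $t_j$ and vanishes after the last knot.

By Doob's transform, the drift under $Q$ is $(b-\frac12)Z$. Thus $v'=(2b-1)v+1$, which gives (2.5). Girsanov's formula, started at any $t_0<\min E$, gives

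$$\mathrm{KL}(Q\|P)=\tfrac12f(v(t_0)-1)+\tfrac12\int_{t_0}^\infty b^2v\,dt.$$

Letting $t_0\to-\infty$ yields $\int(v'+v-1)^2/(8v)\,dt$, which is one quarter of (A.7). ∎

### A.3. The constant $\kappa$

**Lemma 3.** *Let $L\to\infty$, and let $E=E_L\subset[-L,L]$ be nonrandom. Suppose that the largest distance from a point of $[-L+L^{1/2},L-L^{1/2}]$ to $E$ tends to zero. In both the simple and the composite case, $\mathcal I_E(Z^2)/L\to\kappa$ in probability. Moreover, $0<\kappa<1$, and $\|Z^2\|_{[-L,L]}\le CL$ with probability tending to one.*

*Proof. The simple case.* The bound on the norm follows from the ergodic theorem. By (2.4),

$$\mathcal I_E(Z^2)=\tfrac14\int_{\mathbb R}\Xi_E(\tau)\,d\tau,$$

where $\Xi_E(\tau)$ is the length of $\{c>1:Z^2>\gamma_{c,\tau}\text{ somewhere on }E\}$. Since $\gamma_{c,\tau}(t)\ge(c-1)\{1+\cosh(t-\tau)\}$,

$$\Xi_E(\tau)\le\sup_{t\in E}\frac{Z^2(t)}{1+\cosh(t-\tau)}.$$

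It follows that $\mathrm E\,\Xi_E(\tau)\le Ce^{-\mathrm{dist}(\tau,E)}$. It also follows that $\mathrm E\,\Xi_{\mathbb R}(0)\le2\,\mathrm E\sup B^2=\pi^2/6$.

The process $\Xi_{\mathbb R}$ is stationary and ergodic, and it dominates $\Xi_E$. If $|\tau_L|\le L-2L^{1/2}$, the sets $E_L-\tau_L$ become dense in $\mathbb R$. Continuity of $Z$ and dominated convergence then give $\mathrm E\{\Xi_{\mathbb R}(\tau_L)-\Xi_E(\tau_L)\}\to0$. The remaining values of $\tau$ contribute $O(L^{1/2})$ in expectation. By the ergodic theorem,

$$\mathcal I_E(Z^2)/L\to\kappa_0:=\tfrac12\mathrm E\,\Xi_{\mathbb R}(0)\le\pi^2/12<1.$$

*Evaluation of $\kappa_0$.* Put $c=1+2/a$. The function

$$\frac{1+ap}{ap(1-p)}=\frac{e^{-t}}a+\Big(1+\frac1a\Big)e^t+1+\frac2a$$

is a translate of $\gamma_{c,0}$. By stationarity and Brownian scaling,

$$\kappa_0=\int_0^\infty q(a)a^{-2}\,da,$$

where $q(a)$ is the probability that a Brownian bridge on $0\le y\le a$ reaches one of the curves $\pm(1+y)^{1/2}$. Touching and crossing give the same integral, because $\gamma_{c,0}$ increases strictly with $c$.

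For a standard Brownian motion $W$, let $T_1$ be the first $y$ with $W_y^2=1+y$, and let $T_2$ be the first zero after $T_1$. Both times are finite almost surely.

The zeros of a bridge accumulate at its terminal time, so for the bridge $T_1<a$ is almost surely equivalent to $T_2<a$. The bridge law up to time $y<a$ has density $\{a/(a-y)\}^{1/2}\exp[-W_y^2/\{2(a-y)\}]$ with respect to Wiener measure. Stopping at $T_2$ gives

$$q(a)=\mathrm E\big[1\{T_2<a\}\{a/(a-T_2)\}^{1/2}\big].$$

Integrating over $a$, we obtain

$$\kappa_0=2\,\mathrm E\,T_2^{-1}=2\sum_{m\ge1}\mathrm E(1+T_2)^{-m}.$$

Following the method of Shepp (1967), mix the martingales $\exp(\pm\lambda W_y-\lambda^2y/2)$ over the law of $\lambda=\chi_{2m}$. This gives the martingales

$$(1+y)^{-m}\,\mathrm E_\chi\exp\{\pm\chi_{2m}W_y/(1+y)^{1/2}\}.$$

Their average is bounded up to $T_1$, so $\mathrm E(1+T_1)^{-m}=1/\mathrm E\cosh\chi_{2m}$. The martingale whose sign is opposite to that of $W_{T_1}$ is bounded on $[T_1,T_2]$. Hence

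$$\mathrm E(1+T_2)^{-m}=\mathrm E(1+T_1)^{-m}\,\mathrm Ee^{-\chi_{2m}},$$

and $\kappa_0=\kappa$.

*The composite case.* Put $\zeta(t)=\xi(g_t^0)^2$. We have

$$|Z^2(t)-\zeta(t)|\le Ce^{-|t|/3}\{\zeta(t)+\xi(e_1)^2+\xi(e_2)^2\},$$

so $\|Z^2-\zeta\|_{\mathbb R}=O_P(1)$. This gives the bound on the norm. By (A.5), it remains to compare the values of $\mathcal I_E(\zeta)$ for the two systems $g$ and $g^0$.

Work on the event $\|\zeta\|_{[-L,L]}\le CL$. Let $\Delta$ be optimal in (A.4) for either system, on any finite subset of $E$. Lemma 2 and (A.2) give $\|\Delta\|\le CL$. By (A.1), the same $\Delta$ is feasible in the other system for $\zeta_1=(\zeta-CLe^{-|t|/3})_+$.

Splitting at $|t|=3\log L$ shows that $\|\zeta-\zeta_1\|_{\mathbb R}=O_P(\log L)$. By (A.5), the two values of $\mathcal I_E(\zeta)^{1/2}$ differ by $O_P\{(\log L)^{1/2}\}$, which is $o_P(L^{1/2})$. ∎

### A.4. Coupling

We use the theorem of Komlós, Major & Tusnády (1975). The uniform empirical process $\mathbb U_n$ and a Brownian bridge $B$ can be coupled so that, for absolute positive constants and all $x>0$,

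$$\mathrm{pr}\{\sup|\mathbb U_n-B|>n^{-1/2}(C_1\log n+x)\}\le C_2e^{-C_3x}.$$

**Lemma 4.** *Let $D\to\infty$ be real numbers satisfying (2.6), and put $L=\log D$. Under $\mathbb H_0$ or $\mathbb H$, there is a coupling and an event $\Omega$ of probability $1-O(D^{-2})$ on which, for all $t,t'\in[-L,L]$,*

$$|Z_n(t)-Z(t)|\le L^{-5},\qquad|Z(t)|\le L,\qquad|Z(t)-Z(t')|\le L^{-5}\ \text{ if }|t-t'|\le L^{-12}.$$

*Proof.* By (A.1) and the Dudley and Borell inequalities, the last two bounds fail with probability at most $CL^{13}e^{-L^2/C}$. In the simple case the first bound follows from the coupling above, since $p(1-p)\ge1/(4D)$.

In the composite case, we may assume $X_i\sim N(0,1)$. The following estimates hold outside an event of probability $O(n^{-2})$. First, $|\xi(e_i)|\le C(\log n)^{1/2}$, and for all $p,q$,

$$|B(p)-B(q)|\le C\{(|p-q|+n^{-2})\log n\}^{1/2}.$$

Next, integration by parts gives

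$$n^{-1/2}\sum X_i=-\int\mathbb U_n(\Phi(x))\,dx,\qquad n^{-1/2}\sum(X_i^2-1)=-2\int x\,\mathbb U_n(\Phi(x))\,dx.$$

Replace $\mathbb U_n$ by $B$ on $|x|\le4(\log n)^{1/2}$. Outside this range there is no observation, and the tail integrals of both processes are $O(n^{-1})$; for $B$ this follows from Markov's inequality. Hence $n^{1/2}\tilde\beta_1$ and $n^{1/2}(\tilde\beta_2-1)$ equal $\xi(e_1)$ and $2^{-1/2}\xi(e_2)$ up to errors $O(n^{-1/2}\log^2n)$.

Put $\tilde p=\Phi(\tilde\beta_1+\tilde\beta_2\Phi^{-1}(p))$. Uniformly for $|t|\le L$, Taylor's formula gives

$$n^{1/2}(\tilde p-p)=\rho_1\xi(e_1)+\rho_2\xi(e_2)+O(n^{-1/2}\log^2n).$$

In particular, $|\tilde p-p|\le C\{p(1-p)n^{-1/2}+n^{-1}\}\log^2n$. Now

$$-\sigma(p)Z_n(t)=\mathbb U_n(\tilde p)+n^{1/2}(\tilde p-p),\qquad-\sigma(p)Z(t)=B(p)+\rho_1\xi(e_1)+\rho_2\xi(e_2).$$

Since $\sigma^2(p)\ge p(1-p)/C$, we obtain

$$|Z_n(t)-Z(t)|\le C\{n^{-1/4}+(D/n)^{1/2}\}\log^2n=o(L^{-5}).\qquad∎$$

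On $\Omega$, for large $L$ and $t,t'\in[-L,L]$,

$$|Z_n^2(t)-Z^2(t')|\le5L^{-4}\quad\text{whenever }|t-t'|\le L^{-12}.\tag{A.8}$$

We couple the replicate sample independently in the same way, with process $Z'$ and event $\Omega'$.

### A.5. Proofs of Propositions 1 and 4

Steps 1 and 2 assume (2.6) and apply to both null hypotheses.

*Step 1: a significant subset exists.* Take $E$, $\theta$ and $\hat{\mathcal J}$ from Section 2.4. In the composite case, let $\theta$ instead maximize (2.2) for the composite process $Z$, with $\zeta=Z_n^2$.

Near $E$, the grid spacing is $O(\exp(-L^{1/2}))$. For large $L$, the blocks forming $\hat{\mathcal J}$ are therefore disjoint and have diameter at most $L^{-12}$. Also $|E|\le3L^2$. On $\Omega$, (A.8) gives

$$\Big|m^{-1}\mathcal P_{\hat{\mathcal J}}-\sum\theta_jZ^2(t_j)\Big|\le3L^2(L^2/m+5L^{-4})\le4.$$

The same bound holds for the replicate on $\Omega'$, with the same $\theta$ and $\hat{\mathcal J}$. Thus, on $\Omega\cap\Omega'$, the inequality $\mathcal P'_{\hat{\mathcal J}}\ge\mathcal P_{\hat{\mathcal J}}$ implies

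$$\sum\theta_jZ'(t_j)^2\ge\sum\theta_jZ_n^2(t_j)-9.$$

Chernoff's bound, applied conditionally on the data, gives on $\Omega$

$$\pi_n(\hat{\mathcal J})\le\exp\{9/2-\mathcal I_E(Z_n^2)\}+O(D^{-2}).$$

By (A.5), (A.8) and Lemma 3, the right side is $D^{-\kappa+o_P(1)}$.

*Step 2: no weight on $[-L,L]$ does better.* Let $1\le\lambda\le2$, and put $\zeta=\lambda Z^2+15L^{-4}$. On $\Omega\cap\Omega'$, the inequality $\int Z'^2dw\ge\int\zeta\,dw$ implies $\mathcal P'_w\ge\lambda\mathcal P_w$. By (A.5) and Lemma 3,

$$\{\mathcal I_{[-L,L]}(\zeta)/L\}^{1/2}\le\kappa^{1/2}+C(\lambda-1)^{1/2}+o_P(1).$$

Apply (A.3) with a small $\varepsilon$ and subtract the probability $O(D^{-2})$ that $\Omega'$ fails. For every $\delta\in(0,1)$, we obtain a $\lambda\in(1,2]$ such that, with probability tending to one,

$$\mathrm{pr}'(\Omega',\ \mathcal P'_w\ge\lambda\mathcal P_w)\ge D^{-\kappa-\delta}\quad\text{for all weights }w\text{ on }[-L,L].\tag{A.9}$$

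Since $\Pi_n^{\rm wt}\le\Pi_n^{\rm sub}$, Steps 1 and 2 prove the assertions about these two quantities for moderate grids.

*Step 3: the extreme tails under $\mathbb H_0$.* Put $K=(\log n)^{16}$. We show that

$$\Pi_n^{\rm all}\ge n^{-\kappa-o_P(1)}.\tag{A.10}$$

This will finish Proposition 1. Indeed, Step 1, applied to the finest moderate dyadic grid, bounds $\Pi_n^{\rm all}$ above by $n^{-\kappa+o_P(1)}$. If $D>n/K$, that grid is contained in $\mathbb G_D$, so the same upper bound holds for $\Pi_n^{\rm sub}$. Finally, $\log N\sim\log n$ in this range.

Put $M=\log\log n$ and $u=n\min(p,1-p)$. By Jaeschke (1979), $\sup_t|Z_n(t)|/(2\log\log n)^{1/2}\to1$ in probability. With probability tending to one, the observed sample therefore has the following three properties:

* $\sup_t|Z_n(t)|\le M$;
* no $F_0(X_i)$ lies in the region $u\le1/M$;
* (A.9) holds with $D=n/K$.

Fix such a sample and an integer $R$ with $\lambda(1-1/R)\ge1$.

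Given any weight $w$, choose $i\in\{1,\ldots,R\}$ such that the region $K^i<u<K^{i+1}$ carries at most a fraction $1/R$ of the finite integral $\int_{u>K}Z_n^2\,dw$. Put $J=K^i$ and $H=K^{i+1}$. Consider two events for the replicate:

* $A_1$: $\int_{u\ge H}Z_n'^2\,dw\ge\lambda\int_{u\ge H}Z_n^2\,dw$, and $|Z'_n|\le\log n$ at both points where $u=H$.
* $A_2$: $|Z'_n|\ge2M$ wherever $1/M\le u\le J$.

Where $u<1/M$, the observed tail count is zero, which is the integer nearest to $u$. Hence $|Z'_n|\ge|Z_n|$ there. On $A_1\cap A_2$, the replicate thus dominates on $u\le K$, and the factor $\lambda$ compensates for the omitted region $J<u<H$. So $A_1\cap A_2$ implies $\mathcal P'_w\ge\mathcal P_w$. By (A.9), $\mathrm{pr}'(A_1)\ge n^{-\kappa-\delta}$.

Condition on the replicate's observations in $u\ge H$ and on its two tail counts. These determine $A_1$, and the two tails are conditionally independent. On $A_1$, each tail consists of $\ell$ independent uniform points on $0\le u\le H$, with $|\ell-H|\le H^{1/2}\log n$. Let $\nu(u)$ count those in $[0,u]$.

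Let $Q$ make these $\ell$ points independent with CDF $\Lambda/\ell$, where $\Lambda(u)=\ell u/H+\psi(u)$. Here $\psi(u)=M^3u^{1/2}$ on $[1/M,J]$, and $\psi$ is extended linearly to $\psi(0)=\psi(H)=0$. This defines a CDF for large $n$. On $[1/M,J]$,

$$\Lambda(u)\ge u+(M^3-1)u^{1/2},\qquad\Lambda(u)\le2M^{7/2}u.$$

Apply Jaeschke's result to the sample of size $\ell$. With $Q$-probability at least $1/2$, for large $n$,

$$\nu(u)\ge\Lambda(u)-M\Lambda(u)^{1/2}\ge u+2Mu^{1/2}\quad\text{for all }u\in[1/M,J].$$

This is what $A_2$ requires in that tail.

Bounding the divergence of each point by its $\chi^2$ divergence, the divergence of $Q$ from the conditional null law $P$ is at most

$$\frac H\ell\int_0^H\psi'(u)^2du\le CM^6\log(JM)\le C_RM^7.$$

For any event $A$, we have $Q(A)\log\{1/P(A)\}\le\mathrm{KL}(Q\|P)+\log2$. Applying this in both tails and enlarging $C_R$ gives

$$\mathrm{pr}'(A_2\mid A_1)\ge e^{-C_RM^7}=n^{-o(1)},$$

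uniformly in $w$. Since $\delta$ was arbitrary, (A.10) follows. The last assertion of Proposition 4 is proved in A.6. ∎

### A.6. Proof of Proposition 3

(a) By the Chibisov–O'Reilly theorem (Shorack & Wellner, 1986),

$$Y_n=\sup_t|Z_n(t)|\{p(1-p)\}^{1/4}=O_P(1).$$

For every $d=d(s)$, summation gives $\mathcal P_{\mathbb G_d}\le CdY_n^2$. At least half of the grid lies in $1/4\le p\le3/4$. Hence, for all $s$,

$$\pi_n(\mathbb G_{d(s)})\ge\mathrm{pr}'\Big(\inf_{1/4\le p\le3/4}Z_n'^2>2CY_n^2\Big).$$

For each fixed threshold, this probability has a positive lower limit by Donsker's theorem. This proves (a).

(b) The following argument applies under either null hypothesis. Cut $[-L,L]$ into $O(L^{13})$ cells of length at most $L^{-12}$, and fix a point $t_i$ in each. For a nonempty union $\mathcal J$ of at most $k$ blocks, round each nonzero cell count up to a power of $1+L^{-3}$. Normalize the rounded counts to a probability vector $w$, and put $Y_w=\sum w_iZ^2(t_i)$.

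The vector $w$ is determined by the cells containing the block endpoints and by the rounded counts in those cells. Each rounded count has $O(L^4)$ possible values. There are therefore at most $L^{Ck}$ such vectors.

On $\Omega$, (A.8) gives $\big|\mathcal P_{\mathcal J}/|\mathcal J|-Y_w\big|\le2/L$, and likewise for the replicate on $\Omega'$. Hence, on $\Omega$,

$$\pi_n(\mathcal J)\ge\mathrm{pr}'(Y'_w\ge Y_w+4/L)-O(D^{-2}).$$

Let $I_w$ be the function $I$ of Lemma 1 for $Y_w$. Some interval of length $1/r$ has $w$-mass at least $1/(CL)$. The largest eigenvalue of $\sum w_ig_{t_i}\otimes g_{t_i}$ is thus at least $1/(CL)$, so $I_w$ has Lipschitz constant at most $CL$.

Chernoff's bound gives $\mathrm{pr}\{I_w(Y_w)>x\}\le e^{-x}$ for $x>0$. By a union bound, $\max_wI_w(Y_w+4/L)\le Ck\log L$ with probability tending to one. Lemma 1 then gives

$$\pi_n(\mathcal J)\ge L^{-Ck}-O(D^{-2}).$$

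The last term is negligible because $k\log L=o(L)$. ∎
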